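# The Kink-Corrected Fisher Influence Function: Accurate Data Influence Without Second Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Lev and Wilson bound the error of Fisher-based influence functions for smooth, strongly convex losses. For leave-one-out, their bound contains a residual term of order $1/n$, which is the size of the influence itself. We remove this term and extend the theory to ReLU networks. First we determine how accurate the Fisher influence function is without second derivatives. For a well-specified ReLU model with $k\le n^{4/5}$ deleted samples, its error is $\tilde O(k^{1/4}/n)$, and no method built from derivatives at the fitted parameter does better. We then pass this barrier with a correction that uses only first derivatives of the model and keeps $O(\log n)$ samples in exact form. Its expected leave-one-out error is $O(n^{-2}\log^4 n)$, in fixed dimension, for any convex regularizer and without correct specification.

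## 1 Introduction

Cross-validation, unlearning and data attribution all ask how a fitted model changes when samples are deleted. Influence functions answer with a quadratic approximation of the training objective [2, 3]. In neural networks, the Hessian in this approximation is commonly replaced by the Fisher information matrix.

Lev and Wilson [1] justify this replacement for their Approximate Fisher Influence Function (AFIF). Their leave-one-out bound is $O(\bar E/n+1/n^2)$, where $\bar E$ is the mean training residual. Deleting a sample moves the parameter by $O(1/n)$, so the bound is informative only when the residuals are small. It also requires strongly convex losses with Lipschitz Hessians and a Lipschitz model Jacobian. These conditions exclude the ReLU and SELU networks in their experiments.

This paper addresses both restrictions. Our contributions are the following.

- **Sharp guarantees for the AFIF.** Lemma 1 bounds its error on every dataset, with no convexity or second derivative of the model. For random data, Theorem 1 replaces the training residual by the model's bias. If the model is well specified and its Jacobian is $\gamma$-Hölder, the leave-one-out error is $\tilde O(n^{-1-\gamma/2})$. ReLU networks are the case $\gamma=0$.
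- **A barrier for derivative-based methods.** For a single ReLU neuron, every such method has error at least $ck^{1/4}/n$ with constant probability (Theorem 2). This matches our upper bound up to logarithms, and rules out leave-one-out error $o(1/n)$.
- **An estimator with no residual term.** Our main result is Theorem 3. The Kink-Corrected Fisher Influence Function (KFIF) has leave-one-out error $O(n^{-2})$ on every dataset in the setting of [1]. For ReLU networks its expected error is $O(n^{-2}\log^4n)$. Up to logarithms, this is the rate known for Hessian-based methods on smooth convex problems.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. $B(\theta,r)$ is an open ball and $\bar B(\theta,r)$ is its closure. The vectors $u_1,\dots,u_d$ are the standard basis. Constants $C,c$ may change from line to line, and $\tilde O$ hides powers of $\log n$. Suprema and choices of minimizers are assumed measurable.

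## 2 Problem Statement

The data are $(x_j,y_j)$ for $j\le n$, and $f_j(\theta)=f(x_j;\theta)\in\mathbb R^p$ is the model output. The loss comes from an exponential family with log-partition function $A$ and natural statistic $t_j=t(y_j)$:
$$\ell_j(\theta)=A(f_j(\theta))-\langle t_j,f_j(\theta)\rangle .$$
Let $\Theta$ be a closed convex subset of an open convex set $U\subseteq\mathbb R^d$. Let $\pi$ be convex and continuous on $\Theta$, and let $\lambda\ge0$. For weights $w\in\{0,1\}^n$ with $k=k(w)$ zeros, put
$$L_w=\frac1n\sum_jw_j\ell_j,\qquad \Phi_w=L_w+\lambda\pi .$$
Unless stated otherwise, $\hat\theta$ and $\hat\theta(w)$ are *arbitrary local minimizers* of $\Phi_{\mathbf 1}$ and $\Phi_w$ on $\Theta$.

### 2.1 Inference Objective

The target is $T(\hat\theta(w))$. The map $T$ is the identity in unlearning, a held-out loss in cross-validation and attribution, and a parity gap in fairness evaluation. We write $C_{T_1}$ for its Lipschitz constant, and $C_{T_2}$ for that of its derivative when there is one.

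An approximation $\theta^\sharp$ of $\hat\theta(w)$ can be plugged into $T$ or into the linearization of $T$ at $\hat\theta$. The two errors are
$$\mathrm{err}_1(\theta^\sharp)=\|T(\hat\theta(w))-T(\theta^\sharp)\|,\qquad
\mathrm{err}_2(\theta^\sharp)=\|T(\hat\theta(w))-T(\hat\theta)-\nabla T(\hat\theta)(\theta^\sharp-\hat\theta)\| .$$

## 3 The Kink-Corrected Fisher Influence Function

Let $J_j(\theta)=J(x_j;\theta)$ be the model Jacobian, with any convention at kinks. Define
$$e_j=\nabla A(f_j)-t_j,\qquad g_j=J_j^\top e_j,\qquad G_w=\frac1n\sum_jw_jg_j,\qquad b=G_w(\hat\theta)-G_{\mathbf 1}(\hat\theta).$$
A hat denotes evaluation at $\hat\theta$, and $h=\theta-\hat\theta$. The Fisher matrix is $F=\frac1n\sum_jF_j$, where $F_j=\hat J_j^\top\nabla^2A(\hat f_j)\hat J_j$. The AFIF is
$$\tilde\theta(w)=\operatorname*{argmin}_{\theta\in\Theta}\ \langle G_w(\hat\theta),h\rangle+\tfrac12h^\top Fh+\lambda\pi(\theta).\tag{1}$$

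**Remark 1.** The formula in [1] has $b$ in place of $G_w(\hat\theta)$. The two agree when $G_{\mathbf 1}(\hat\theta)=0$, which the proof in [1] uses. Otherwise (1) is the right form. For $\ell_j=(\theta-1)^2/2$ and $\lambda\pi=|\theta|/4$, the leave-one-out fit tends to $3/4$, while the version with $b$ tends to $1/2$.

The AFIF misses two effects: the smooth curvature of the model, and the kinks crossed during retraining. To restore them, fix a radius $\rho$. Let $m(x;\theta)$ be a *margin*, that is, a lower bound on the distance from $\theta$ to a kink of $f(x;\cdot)$. For a ReLU network, it is the smallest absolute pre-activation divided by a Lipschitz constant. Put
$$S=\{j:m(x_j;\hat\theta)\le\rho\},\qquad P(\theta)=\frac1n\sum_{j\notin S}(J_j(\theta)-\hat J_j)^\top\hat e_j .$$
Let $\hat R$ be the symmetric part of the matrix with columns $P(\hat\theta+\rho_0u_l)/\rho_0$, where $\rho_0=\rho/\sqrt d$. Define
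$$\check L(\theta)=\langle G_{\mathbf 1}(\hat\theta),h\rangle+\tfrac12h^\top(F+\hat R)h+\frac1n\sum_{j\in S}\langle\hat e_j,f_j(\theta)-\hat J_jh\rangle .$$
The KFIF is
$$\check\theta(w)\in\operatorname*{argmin}_{\theta\in\Theta\cap\bar B(\hat\theta,\rho)}\ \check L(\theta)-\frac1n\sum_{j:w_j=0}\ell_j(\theta)+\lambda\pi(\theta).\tag{2}$$

### 3.1 Computational Cost

The function $\check L$ does not depend on $w$. Beyond forming $F$, building it takes $d$ backward passes over the data and no second derivative of $f$. After that, evaluating the objective in (2) needs one $d\times d$ quadratic form and $|S|+k$ model evaluations. For leave-one-out, $|S|=O(\log n)$ with high probability.

Like retraining, problem (2) can be non-convex. Our guarantee concerns its global minimizer.

## 4 Theoretical Analysis

### 4.1 Related work

Hessian-based approximations have leave-one-out error $O(n^{-2})$ under smoothness and strong convexity [3, 5, 6], and higher-order expansions need further derivatives [4]. Rubinstein and Hopkins [7] localize these conditions and obtain sharp rates for logistic regression. For the Fisher matrix, the closest result is the following.

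**Proposition 1** ([1], Lemma 1 and Theorem 1). *Suppose the losses are $\mu$-strongly convex with $M$-Lipschitz Hessians and $\|\nabla^2A\|\le Q$. Suppose each $f_j$ is $C_f$-Lipschitz with $\tilde C_f$-Lipschitz Jacobian. If $w$ deletes sample $i$, then*
$$\|\tilde\theta(w)-\hat\theta(w)\|\le\frac{2QC_f^2\|\hat g_i\|}{n^2\mu^2}+\frac{M\|\hat g_i\|^2}{n^2\mu^3}+\frac{2\tilde C_f\bar E\|\hat g_i\|}{n\mu^2},\tag{3}$$
*and corresponding bounds hold for $\mathrm{err}_1$ and $\mathrm{err}_2$.*

We take $\bar E=\frac1n\sum_j\|\hat e_j\|$, which is more favorable to [1] than the unnormalized sum printed there. The proof in [1] also uses $F\succeq\mu I$.

Tong et al. [8] study the Gauss–Newton linearization used by TRAK. Lin et al. [9] and Bellec [10] treat non-smooth *penalties* with smooth convex losses in high dimension, a regime we do not cover. Wang et al. [11] derive leave-one-out formulas for piecewise smooth convex losses. Kharel et al. [12] bound the stability of nonlinear least squares, assuming an influence identity for the selected minimizer. Ghosal et al. [13] observe failures of the infinitesimal jackknife for ReLU networks and suggest that kinks are responsible. We know of no earlier deletion rates or lower bounds for models with kinks.

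Several of our ingredients have classical counterparts. The exponent $1/4$ is that of the Bahadur–Kiefer representation [14], and Theorem 1 uses empirical-process methods from that literature. Theorem 2 parallels the failure of the jackknife for the median [15]. Keeping only the samples near a kink is the idea behind preprocessing in quantile regression [16], and finite-difference corrections to Gauss–Newton appear in [17]. The proof of Theorem 3 uses a continuous analogue of the winner-gap argument [18] and a splitting of measures as in [19].

### 4.2 The AFIF Without Second Derivatives

**Assumption 1** (Loss and features). We have $\nabla^2A\preceq QI$ on $\mathbb R^p$. Each $f(x;\cdot)$ is $C_f$-Lipschitz on $U$. The matrix $J(x;\theta)$ has norm at most $C_f$ and equals the Jacobian for almost every $\theta$.

Cross-entropy and squared loss satisfy the condition on $A$. We measure the variation of the Jacobian by
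$$\omega(x;\theta,r)=\sup_{\theta'\in U\cap B(\theta,r)}\|J(x;\theta')-J(x;\theta)\|,\qquad\omega_j=\omega(x_j;\cdot,\cdot).$$

**Lemma 1.** *Suppose Assumption 1 holds and the objective in (1) is $\nu$-strongly convex. Put*
$$\mathcal R_w(r)=\sup_{\theta\in U\cap B(\hat\theta,r)}\Big\|\frac1n\sum_jw_j(J_j(\theta)-\hat J_j)^\top\hat e_j\Big\|,\qquad\bar\omega(r)=\frac1n\sum_j\omega_j(\hat\theta,r).$$
*Then, on every dataset and for every $r>\|\hat\theta(w)-\hat\theta\|$,*
$$\|\tilde\theta(w)-\hat\theta(w)\|\le\frac1\nu\Big[\mathcal R_w(r)+2QC_f\,r\,\bar\omega(r)+2Q^{3/2}C_f^3r^2+QC_f^2\frac{kr}n\Big].$$

The proof is in Appendix A. In the setting of Proposition 1, we have $\mathcal R_w(r)\le\tilde C_f\bar Er$ and $\bar\omega(r)\le\tilde C_fr$, and we may let $r\downarrow\|\hat g_i\|/(n\mu)$. This recovers (3) with $M$ replaced by $2QC_f\tilde C_f+2Q^{3/2}C_f^3$. So the Lipschitz-Hessian assumption is unnecessary.

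For random data, the remaining conditions of [1] need only hold on average. Symbols without the index $j$ refer to a generic sample.

**Assumption 2** (Sampling). The samples are i.i.d. and $U$ is bounded. The variable $\bar e=\sup_{\theta\in U}\|e(\theta)\|$ satisfies $\mathbb E[\exp(\bar e/\sigma)\mid x]\le2$.

**Assumption 3** (Curvature on average). The population gradient $\bar g=\mathbb Eg$ satisfies $\langle\bar g(\theta)-\bar g(\theta'),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^2$ on $\Theta$.

**Assumption 4** (Jacobian Lipschitz on average). For some $\gamma\in[0,1]$, all $\theta\in U$ and all $r>0$, we have $\mathbb E\,\omega(x;\theta,r)\le\tilde C_fr$ and $\omega(x;\theta,r)\le Kr^\gamma$.

The last inequality is automatic when $\gamma=0$. For a network, $\Theta$ is one basin of the population risk, with scaling symmetries removed by freezing weights. Appendix E gives conditions under which networks satisfy our assumptions.

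Define the bias $\beta(\theta)=\operatorname{ess\,sup}_x\|\mathbb E[e(\theta)\mid x]\|$. Unlike $\bar E$, it contains no label noise.

**Theorem 1.** *Suppose Assumptions 1–4 hold and $n\ge3$. Fix $\delta\in(0,1)$ and a family $\mathcal W$ of weight vectors with $k\le n/2$. Assume $\Lambda:=d\log n+\log(|\mathcal W|/\delta)\le n$, and put $\Delta=\|b\|+\Lambda/n$.*

*With probability at least $1-\delta$, the following holds for all $w\in\mathcal W$ and all choices of local minimizers. We have $\|\hat\theta(w)-\hat\theta\|\le C\Delta$. Whenever the objective in (1) is $\nu$-strongly convex,*
$$\|\tilde\theta(w)-\hat\theta(w)\|\le\varepsilon_w:=\frac C\nu\Big[\sqrt{\Delta^{1+\gamma}\Lambda/n}+\Delta\Big(\beta(\hat\theta)+\Delta+\frac kn\Big)\Big],$$
$$\mathrm{err}_1(\tilde\theta(w))\le C_{T_1}\varepsilon_w,\qquad\mathrm{err}_2(\tilde\theta(w))\le C_{T_1}\varepsilon_w+CC_{T_2}\Delta^2 .$$
*The constant $C$ depends only on $Q,C_f,\tilde C_f,K,\sigma,\mu$ and $\operatorname{diam}U$.*

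*Proof sketch.* The summands of $\mathcal R_w(r)$ have second moment $O(r^{1+\gamma})$, so they cancel at the rate $\sqrt{r^{1+\gamma}/n}$. The same cancellation confines all local minimizers to a small ball. The full proof is in Appendix B.

**Corollary 1** (Well-specified models). *In Theorem 1, let $d$ and $\nu$ be fixed, $k\ge1$ and $|\mathcal W|/\delta\le n^{O(1)}$. Suppose $\mathbb E[t\mid x]=\nabla A(f(x;\theta^\circ))$ for some $\theta^\circ\in\Theta$, and $\lambda\pi$ is $O(\sqrt{\log n/n})$-Lipschitz. Then*
$$\Delta=\tilde O(\sqrt k/n),\qquad\varepsilon_w=\tilde O\big(k^{(1+\gamma)/4}n^{-1-\gamma/2}+k^{3/2}n^{-2}\big).$$

Thus any $\gamma>0$ gives leave-one-out error $o(1/n)$, even when the Hessian does not exist. For $\gamma=0$ and $k\le n^{4/5}$, the error is $\tilde O(k^{1/4}/n)$.

### 4.3 A Barrier for Derivative-Based Methods

Call an estimator *local* if it is a function of $w$, $\hat\theta$, the labels, and the germs of $f_1,\dots,f_n$ at $\hat\theta$. This class contains the AFIF, Hessian-based influence functions, the Newton step, and infinitesimal jackknives of every order.

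**Theorem 2.** *Let $f(x;\theta)=(\theta-x)_+$, with $x$ uniform on $[-1,1]$ and $y=f(x;0)+\xi$ for an independent $\xi\sim N(0,1)$. Use squared loss, $\lambda=0$ and $\Theta=[-\frac14,\frac14]$.*

*There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, every fixed $w$ with $1\le k\le n^{4/5}$, and every local estimator. With probability at least $c$, the function $L_{\mathbf 1}$ has exactly one local minimizer, and the estimator is at distance at least $ck^{1/4}/n$ from every local minimizer of $L_w$.*

*Proof sketch.* Deletion pushes the parameter across about $\sqrt k$ kinks that cannot be seen from $\hat\theta$. Each changes the gradient by a random amount of order $1/n$. The full proof is in Appendix C.

This model satisfies the hypotheses of Corollary 1 with $\gamma=0$. In it, the AFIF is therefore optimal among local estimators up to logarithms. The condition $\gamma>0$ for leave-one-out error $o(1/n)$ cannot be dropped.

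### 4.4 The Kink-Corrected Estimator

**Assumption 5** (Piecewise smoothness). The margin $m(x;\theta)$ is 1-Lipschitz in $\theta$, and $\Pr(m(x;\theta)\le r)\le Kr$ for all $\theta\in U$ and $r>0$. On $U\cap B(\theta,m(x;\theta))$, the map $f(x;\cdot)$ has Jacobian $J$ and a second derivative that is bounded by $K$ and $K$-Lipschitz.

Together with Assumption 1, this implies Assumption 4 with $\gamma=0$.

**Assumption 6** (Spread gradients). There are $m_0\in\mathbb N$ and $c_0\in(0,1)$ with the following property. For each $\theta\in\Theta$, the law of $g_1(\theta)+\dots+g_{m_0}(\theta)$ is at least $c_0$ times a mixture of uniform laws on axis-parallel cubes of side $c_0$.

Appendix E verifies this for non-degenerate models with continuous labels, and for binary classification with continuous covariates.

**Theorem 3.** *Suppose Assumption 1 holds and $\hat\theta(w)$ is a global minimizer of $\Phi_w$ on $\Theta$.*

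*(a) Smooth models, every dataset. Let $U=\mathbb R^d$. Suppose each $J_j$ is $\tilde C_f$-Lipschitz, $L_{\mathbf 1}$ has an $M$-Lipschitz Hessian, and $L_w$ is $\mu$-strongly convex. Take $S=\emptyset$ and any positive $\rho\ge\|b\|/\mu$. Then*
$$\|\check\theta(w)-\hat\theta(w)\|\le C\rho^2/\mu,$$
*where $C$ depends only on $Q,C_f,\tilde C_f,M$.*

*(b) Models with kinks. Suppose Assumptions 2, 3, 5 and 6 hold. There are $C_0,C,n_0$, independent of $n$, $w$ and $\lambda\pi$ but depending on $d$, with the following property. For $n\ge n_0$, every fixed $w$, and $C_0(k+\log n)/n\le\rho\le n^{-1/2}$,*
$$\mathbb E\|\check\theta(w)-\hat\theta(w)\|\le C\rho^2\log^2n .$$
*Moreover, $|S|\le Cn\rho$ with probability at least $1-n^{-2}$.*

*In both cases, with $\varepsilon=\|\check\theta(w)-\hat\theta(w)\|$, we have $\mathrm{err}_1(\check\theta(w))\le C_{T_1}\varepsilon$ and $\mathrm{err}_2(\check\theta(w))\le C_{T_1}\varepsilon+C_{T_2}\rho^2/2$.*

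*Proof sketch.* The objective in (2) differs from $\Phi_w$ by an $O(\rho^2)$-Lipschitz function. In case (b) this is not enough, since $\Phi_w$ is non-convex at scale $1/n$ and could have nearly tied minima. We set aside $O(\log n)$ samples, whose gradients act as a random linear tilt. A maximal inequality shows that the tilt makes near-ties unlikely. The full proof is in Appendix D.

For leave-one-out, part (a) with $\rho=\max_i\|\hat g_i\|/(n\mu)$ gives error $O(\max_i\|\hat g_i\|^2/(n^2\mu^3))$. This removes the last term of (3). Neither part involves $\bar E$, the bias, or a lower bound on $F$. Part (b) applies to the model of Theorem 2, where every local estimator has error at least $c/n$ with constant probability.

**Corollary 2** (Cross-validation, attribution and fairness). *In Theorem 3(b), let $w^i$ delete sample $i$, and take $\rho=C_0(1+\log n)/n$. Then*
$$\mathbb E\Big|\frac1n\sum_i\big[\ell_i(\check\theta(w^i))-\ell_i(\hat\theta(w^i))\big]\Big|\le\frac{C\log^5n}{n^2},\qquad\mathbb E\,\mathrm{err}_1(\check\theta(w^i))\le\frac{CC_{T_1}\log^4n}{n^2}.$$

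The second bound does not need $T$ to be differentiable. It covers test losses of ReLU networks and the demographic parity gap.

## 5 Concluding Remarks

The residual term in the Fisher influence bound can be removed using only first derivatives of the model. Kinks are a separate obstacle. They defeat every local method at the leave-one-out scale, but only $O(\log n)$ samples are responsible, and keeping these restores the rate $n^{-2}$ up to logarithms.

Our results are theoretical. The probabilistic ones concern a basin where the population risk is strongly convex, and Theorem 3(b) treats the dimension as fixed. We have not shown that the rate in Corollary 1 is sharp for $\gamma>0$. Overparameterized networks, and efficient solution of (2) for large $d$, remain open.

## Appendix A. Proof of Lemma 1

We repeatedly use the following fact. A locally Lipschitz map on an open convex set is $\epsilon$-Lipschitz if its derivative has norm at most $\epsilon$ almost everywhere.

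**The log-partition function.** Under any member of the family, a centered unit projection $X$ of $t$ satisfies $\mathbb Ee^{sX}\le e^{Qs^2/2}$, because $\nabla^2A\preceq QI$. Hence $\mathbb EX^2\le Q$ and $\mathbb EX^4\le16Q^2$. Third derivatives of $A$ have the form $\mathbb E[X^2Y]$ for two such projections. By Cauchy–Schwarz, $\nabla^2A$ is $4Q^{3/2}$-Lipschitz.

**Expansion of the gradient.** Let $\theta\in U$ with $\|h\|<r$. Put $V_j=\nabla^2A(\hat f_j)$ and $\delta_j=f_j(\theta)-\hat f_j$. Then $\|\delta_j\|\le C_fr$ and $\|\delta_j-\hat J_jh\|\le\omega_j(\hat\theta,r)r$. We have the identity
$$\begin{aligned}g_j(\theta)-\hat g_j-F_jh-(J_j(\theta)-\hat J_j)^\top\hat e_j={}&(J_j(\theta)-\hat J_j)^\top(e_j(\theta)-\hat e_j)+\hat J_j^\top V_j(\delta_j-\hat J_jh)\\&+\hat J_j^\top(e_j(\theta)-\hat e_j-V_j\delta_j).\end{aligned}$$
Bounding the three terms on the right gives
$$\|g_j(\theta)-\hat g_j-F_jh-(J_j(\theta)-\hat J_j)^\top\hat e_j\|\le2QC_f\,r\,\omega_j(\hat\theta,r)+2Q^{3/2}C_f^3r^2 .\tag{4}$$

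**Comparison of minimizers.** Let $q$ be the objective in (1) and let $\chi=\Phi_w-q$. The penalty cancels, so $\chi$ is defined on $U$ and has gradient $G_w(\theta)-G_w(\hat\theta)-Fh$ almost everywhere. Sum (4) with weights $w_j/n$ and use $\|F_j\|\le QC_f^2$ for the deleted samples. This shows that $\chi$ is $\epsilon$-Lipschitz on $U\cap B(\hat\theta,r)$, where $\epsilon$ is the bracket in the lemma.

Let $a=\|\tilde\theta(w)-\hat\theta(w)\|$. Strong convexity gives $q(\hat\theta(w))-q(\tilde\theta(w))\ge\nu a^2/2$. Moving a fraction $s$ of the way from $\hat\theta(w)$ to $\tilde\theta(w)$ therefore lowers $q$ by at least
$$s\nu a^2/2+s(1-s)\nu a^2/2 .$$
For small $s$, the move raises $\chi$ by at most $\epsilon sa$. Since $\hat\theta(w)$ is a local minimizer of $q+\chi$, letting $s\downarrow0$ gives $\nu a\le\epsilon$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

Put $\eta_0=\Lambda/n$ and $\phi(r)=\sqrt{r^{1+\gamma}\eta_0}$. For $\|\theta'-\theta\|<r$, we have
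$$\|g_j(\theta')-g_j(\theta)\|\le\omega_j(\theta,r)\bar e_j+QC_f^2r .\tag{5}$$

**Lemma 2** (Uniform concentration). *In the setting of Theorem 1, with probability at least $1-\delta$, the following hold for all $v\in\mathcal W\cup\{\mathbf 1\}$, all $\theta,\theta'\in U$ and all $r\ge\eta_0$.*

*(a) $\frac1n\sum_j\omega_j(\theta,r)(1+\bar e_j)\le Cr$.*

*(b) If $\|\theta'-\theta\|\le r$, then $\|\frac1n\sum_jv_j(Z_j-\mathbb EZ)\|\le C\phi(r)$, both for $Z=g(\theta')-g(\theta)$ and for $Z=(J(\theta')-J(\theta))^\top e(\theta)$.*

*(c) For $v'\in\{v,\mathbf 1-v\}$, $\|\sum_jv'_j(g_j(\theta)-\bar g(\theta))\|\le C(\sqrt{\|v'\|_1\Lambda}+\Lambda)$.*

*Proof.* Assumption 2 gives $\mathbb E[\bar e^{\,q}\mid x]\le q!\sigma^q$ for integers $q\ge1$. Suppose i.i.d. variables satisfy $|X_j|\le a(x_j)(1+\bar e_j)$ with $a\le a_\infty$ and $\mathbb Ea^2\le a_2^2$. Bernstein's inequality then gives, with probability at least $1-2e^{-s}$,
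$$\Big|\sum_jv_j(X_j-\mathbb EX_j)\Big|\le C\big(a_2\sqrt{\|v\|_1s}+a_\infty s\big).\tag{6}$$
Take an $\eta$-net of $U$ with $\eta=n^{-2}$, a $\frac12$-net of the unit sphere, and the radii $2^i\eta$ up to $4(1+\operatorname{diam}U)$. Larger radii are covered by monotonicity. We apply (6) to all combinations of two net points, a direction, a radius and a weight vector. Taking $s=C\Lambda$ pays for the union bound.

For (a), take $a=\omega(x;\theta_0,r)$ at a net point $\theta_0$. Assumption 4 gives $a_\infty\le Cr^\gamma$ and $a_2^2\le Cr^{1+\gamma}$. Since $\phi(r)\le r+r^\gamma\eta_0$, we get
$$\frac1n\sum_j\omega_j(\theta_0,r)(1+\bar e_j)\le C(r+r^\gamma\eta_0).\tag{7}$$
This proves (a), because $\omega_j(\theta,r)\le2\omega_j(\theta_0,r+\eta)$ when $\|\theta-\theta_0\|<\eta$. At $r=\eta$, the right side of (7) is at most $C\phi(\eta_0)$.

For (b) at net points, let $r=\max(\|\theta'-\theta\|,\eta_0)$ and take $a=C(\omega(x;\theta,2r)+r)$. Then (6) gives the bound $C(\phi(r)+r^\gamma\eta_0)\le C\phi(r)$. Moving $\theta,\theta'$ to their net points $\theta_0,\theta_0'$ changes $Z_j$ by at most
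$$(\omega_j(\theta_0,\eta)+\omega_j(\theta_0',\eta))\bar e_j+C\eta .$$
By (7) and Assumption 4, both the average and the expectation of this quantity are at most $C\phi(\eta_0)$. This proves (b).

For (c), take $a=C_f$ and discretize in the same way, noting that $n\phi(\eta_0)\le\Lambda$. ∎

**Lemma 3** (Stability). *Work on the event of Lemma 2. Let $v,v'\in\mathcal W\cup\{\mathbf 1\}$, let $\Theta'\subseteq\Theta$ be convex, and let $\chi$ be $\epsilon$-Lipschitz on $\Theta'$. Let $\theta$ and $\theta'$ be local minimizers on $\Theta'$ of $\Phi_v+\chi$ and $\Phi_{v'}$, respectively. Then*
$$\|\theta-\theta'\|\le C\big(\|G_v(\theta')-G_{v'}(\theta')\|+\epsilon+\eta_0\big).$$

*Proof.* By (5) and Lemma 2(a), the function $L_v-\langle G_v(\theta),\cdot\rangle$ is $C\eta_0$-Lipschitz near $\theta$. Local minimality and convexity of $\pi$ give, for every $\theta''\in\Theta'$,
$$\langle G_v(\theta),\theta''-\theta\rangle+\lambda\pi(\theta'')-\lambda\pi(\theta)\ge-(C\eta_0+\epsilon)\|\theta''-\theta\| .\tag{8}$$
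Take $\theta''=\theta'$ and add the corresponding inequality at $\theta'$. With $r=\|\theta-\theta'\|$, this yields
$$\langle G_v(\theta)-G_{v'}(\theta'),\theta-\theta'\rangle\le(C\eta_0+\epsilon)r .$$
We may assume $r\ge\eta_0$. Assumption 3, Lemma 2(b) and $k(v)\le n/2$ give
$$\langle G_v(\theta)-G_v(\theta'),\theta-\theta'\rangle\ge\mu r^2/2-Cr\sqrt{r\eta_0} .$$
Combining the last two displays proves the claim. ∎

**Proof of Theorem 1.** Lemma 3 with $v=w$, $v'=\mathbf 1$ and $\chi=0$ gives $\|\hat\theta(w)-\hat\theta\|<r:=C\Delta$. Lemma 2(a) gives $\bar\omega(r)\le Cr$. For fixed $\theta,\theta'$ with $\|\theta'-\theta\|<r$, conditioning on $x$ gives
$$\|\mathbb E[(J(\theta')-J(\theta))^\top e(\theta)]\|\le\tilde C_f\beta(\theta)r .$$
Hence Lemma 2(b) yields $\mathcal R_w(r)\le C\phi(r)+\tilde C_f\beta(\hat\theta)r$. Lemma 1 now gives the bound $\varepsilon_w$.

The bound on $\mathrm{err}_1$ is immediate. For $\mathrm{err}_2$, expand $T(\hat\theta(w))$ around $\hat\theta$. The remainder is at most $C_{T_2}r^2/2$. ∎

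**Proof of Corollary 1.** Here $\bar g(\theta^\circ)=0$. Apply (8) at $\hat\theta$ with $\theta''=\theta^\circ$. Together with Lemma 2(c) and Assumption 3, this gives $\|\hat\theta-\theta^\circ\|\le C\sqrt{\eta_0}$. Therefore $\beta(\hat\theta)\le C\sqrt{\eta_0}$ and $\|\bar g(\hat\theta)\|\le C\sqrt{\eta_0}$. Lemma 2(c) with $v'=\mathbf 1-w$ then gives $\|b\|\le C(\sqrt{k\Lambda}+\Lambda)/n$. Substitute these bounds into $\varepsilon_w$. ∎

## Appendix C. Proof of Theorem 2

By symmetry, let $w$ delete samples $1,\dots,k$. Put $N=N_0\sqrt k$, where $N_0\ge1$ is a constant chosen in Step 3. The right derivative of $nL_v$ is
$$\Gamma_v(\theta)=\sum_{j:x_j\le\theta}v_j(\theta-x_j-y_j).$$
A summand equals $\theta-\xi_j$ if $x_j\le0$, and $\theta-x_j-\xi_j$ if $x_j>0$.

Let $\tau$ be the first $\theta\in[0,0.01]$ with $\Gamma_{\mathbf 1}(\theta)\ge0$, and set $\tau=0.01$ if there is none. Let $\mathcal G$ be the $\sigma$-field generated by $\tau$, all labels, and the covariates $x_j\le\tau$ with their indices. Put $\mathcal H=\{j:x_j>\tau\}$.

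Condition on the labels and the non-positive covariates. The positive covariates are then i.i.d. uniform on $(0,1]$, and $\tau$ is a stopping time for revealing them from left to right. So, given $\mathcal G$, the covariates indexed by $\mathcal H$ are i.i.d. uniform on $(\tau,1]$.

The germ of $f_j$ at $\tau$ is zero for $j\in\mathcal H$. On the event $\hat\theta=\tau$, a local estimator therefore equals a $\mathcal G$-measurable number $a$. Projecting onto $\Theta$ only helps the estimator, so we assume $a\in\Theta$.

**Step 1: a favorable event.** Let $\mathcal A\in\mathcal G$ be the event that the following hold.

1. $\Gamma_{\mathbf 1}<0$ on $[-\frac14,\tau)$ and $\Gamma_{\mathbf 1}(\tau)\ge0$.
2. $\Gamma_w<0$ on $[-\frac14,\tau]$ and $\Gamma_w(\tau)\le-N$.
3. At least $0.49n$ covariates are non-positive, and at least $0.07n$ retained indices $j\in\mathcal H$ have $y_j\le-1$. Also $\sum_{\mathcal H}(y_j)_+\le0.21n$ and $\sum_{\mathcal H}(1+|y_j|)^3\le5n$.

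We claim that $\Pr(\mathcal A)\ge c(N_0)>0$ for large $n$, uniformly in $k\le n^{4/5}$.

Since $\{j:x_j>0.01\}\subseteq\mathcal H\subseteq\{j:x_j>0\}$, the law of large numbers gives item 3 with probability $1-o(1)$. It also gives $\Gamma_{\mathbf 1}(0.01)>0$, and hence $\Gamma_{\mathbf 1}(\tau)\ge0$. Next consider the independent events
$$E_1:\ -\!\!\sum_{j\le k,\,x_j\le\theta}\!\!\xi_j\ge N+3\ \text{ for all }\theta\ge0,\qquad E_2:\ \sum_{j>k,\,x_j\le\theta}\!\!\xi_j\ge\sqrt n\ \text{ for all }\theta\in[-\tfrac14,0].$$
With probability at least $\frac12$, at least half of the deleted covariates are non-positive. In that case the expression in $E_1$ exceeds $(N_0+5)\sqrt k$ at $\theta=0$ with probability at least $c(N_0)$. By Kolmogorov's inequality, its later increments stay below $2\sqrt k$ in absolute value with probability at least $\frac34$. So $\Pr(E_1)\ge c(N_0)$. The same argument, started at $\theta=-\frac14$, gives $\Pr(E_2)\ge c$.

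Kolmogorov's inequality also shows that, with probability at least $1-k/n$, all sums $\sum_{j\le k,\,x_j\le\theta}\xi_j$ are smaller than $\sqrt n$ in absolute value.

To control the overshoot at $\tau$, condition on all covariates and on the noise of the deleted and non-positive samples. This determines $E_1$ and $E_2$. Reveal the remaining noise from left to right. A standard normal $\xi$ satisfies $\Pr(\xi>z+3\mid\xi\ge z)\le e^{-9/2}$ for $z\ge0$. So, with conditional probability at least $0.98$, it is not the case that $\tau$ is a retained covariate with $\Gamma_{\mathbf 1}(\tau)>3$.

On the intersection of these events, both $\Gamma_w$ and $\Gamma_{\mathbf 1}$ are negative on $[-\frac14,0]$. For $\theta\ge0$, the event $E_1$ gives $\Gamma_w(\theta)\le\Gamma_{\mathbf 1}(\theta)-N-3$. If $\tau$ is a retained covariate, the overshoot bound gives $\Gamma_w(\tau)\le-N$. Otherwise $\Gamma_w$ is continuous at $\tau$, and the same conclusion holds. This proves the claim.

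In Steps 2 and 3, we condition on $\mathcal G$ and work on $\mathcal A$.

**Step 2: the full-data minimizer.** For $0<u\le1-\tau$, put
$$W(u)=\frac1u\sum_{j\in\mathcal H}(y_j)_+\mathbb 1\{x_j\le\tau+u\}.$$
As $u$ decreases, this is a non-negative martingale with mean at most $0.21n/0.99$. By Doob's inequality, $\sup_uW(u)<0.49n$ with probability at least $\frac12$. In that case
$$\Gamma_{\mathbf 1}(\tau+u)\ge u(0.49n-W(u))>0\quad\text{for all }u .$$
So $\tau$ is the only local minimizer of $L_{\mathbf 1}$.

**Step 3: the retrained minimizers.** Put $u_0=N/(200n)$ and $s=c_1\sqrt N/n$, where $c_1\le1/400$. Then $s\le u_0/2$. We show that, with probability at least $0.8$, no local minimizer of $L_w$ in $[-\frac14,\frac14)$ lies within distance $s$ of $a$.

For an interval $I$, put $V(I)=n|I|+\sum_{j\in\mathcal H}|y_j|\mathbb 1\{x_j\in I\}$. If $I$ lies to the right of $\tau$, this bounds the variation of $\Gamma_w$ on $I$, including jumps at its endpoints. Item 3 gives $\mathbb EV(I)\le7n|I|$.

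Suppose first that $a+s\le\tau+u_0$. By Markov's inequality, $V((\tau,\tau+u_0])<N$ with probability at least $0.9$. Then $\Gamma_w<0$ on $[-\frac14,\tau+u_0]$, so there is no local minimizer there.

Otherwise $a-s>\tau$ and $a-\tau\ge u_0/2$. An interior local minimizer $\theta_0$ satisfies $\Gamma_w(\theta_0-)\le0\le\Gamma_w(\theta_0)$. If one lies in $I=[a-s,a+s]$, then $|\Gamma_w(a)|\le V(I)$. By Markov's inequality, $V(I)\le140ns$ with probability at least $0.9$.

It remains to show that $|\Gamma_w(a)|$ is rarely this small. Up to a constant, $\Gamma_w(a)$ is the sum of the independent variables
$$X_j=(a-x_j-y_j)\mathbb 1\{x_j\le a\}$$
over the retained $j\in\mathcal H$. Put $q=(a-\tau)/(1-\tau)$, so that $u_0/2\le q\le\frac14$. Cauchy–Schwarz gives $\operatorname{Var}X_j\ge(1-q)\mathbb EX_j^2$, and this is at least $\frac34q$ when $y_j\le-1$.

By item 3, the total variance is at least $0.05nq$, and the absolute third central moments sum to at most $40nq$. Since $nq\ge N/400$, the Berry–Esseen theorem gives
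$$\Pr(|\Gamma_w(a)|\le140ns)\le C\big(c_1+N^{-1/2}\big).$$
This is at most $0.1$ for small $c_1$ and large $N_0$, which completes the step.

**Conclusion.** Unconditionally, $\Gamma_w(\frac14-)>0$ with probability $1-o(1)$, so the right endpoint is not a local minimizer. Steps 1–3 therefore give the assertion with probability at least $0.3\Pr(\mathcal A)-o(1)$, at distance $s\ge c_1k^{1/4}/n$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 2

The objective in (2) equals $\Phi_w+\chi$, where $\chi=\check L-L_{\mathbf 1}$. By (4), for almost every $\theta\in B(\hat\theta,\rho)$,
$$\|\nabla\chi(\theta)\|\le\|P(\theta)-\hat Rh\|+C\rho\,\bar\omega(\rho)+C\rho^2 .\tag{9}$$
Suppose that some symmetric matrix $R$ satisfies
$$\|P(\theta)-Rh\|\le C\|h\|^2\quad\text{on }\bar B(\hat\theta,\rho).\tag{10}$$
Then each finite-difference column is within $C\rho/\sqrt d$ of $Ru_l$, so $\|\hat R-R\|\le C\rho$. If also $\bar\omega(\rho)\le C\rho$, then (9) shows that $\chi$ is $C\rho^2$-Lipschitz on the ball.

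The bounds on $\mathrm{err}_1$ and $\mathrm{err}_2$ follow by expanding $T(\check\theta(w))$ around $\hat\theta$, since $\|\check\theta(w)-\hat\theta\|\le\rho$.

### D.1 Part (a)

Here $\bar\omega(r)\le\tilde C_fr$. By (4) and the Lipschitz Hessian, (10) holds with $R=\nabla^2L_{\mathbf 1}(\hat\theta)-F$. Adding the first-order conditions at $\hat\theta$ and $\hat\theta(w)$ gives $\|\hat\theta(w)-\hat\theta\|\le\|b\|/\mu\le\rho$. So $\hat\theta(w)$ is feasible in (2), and
$$\tfrac\mu2\varepsilon^2\le\Phi_w(\check\theta(w))-\Phi_w(\hat\theta(w))\le\chi(\hat\theta(w))-\chi(\check\theta(w))\le C\rho^2\varepsilon .\qquad∎$$

### D.2 Quadratic growth under a random tilt

**Lemma 4.** *Let $\Omega\subset\mathbb R^d$ be compact with diameter at most $D$, and let $\Phi$ be continuous on $\Omega$. Let $\zeta$ be uniform on an axis-parallel cube of side $a$, and put $\Psi=\Phi+\langle\zeta,\cdot\rangle$. For $\kappa>0$, with probability at least $1-24d\kappa D/a$, every minimizer $\theta^\dagger$ of $\Psi$ satisfies*
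$$\Psi(\theta)-\Psi(\theta^\dagger)\ge\kappa\|\theta-\theta^\dagger\|_\infty^2\quad\text{for all }\theta\in\Omega .$$

*Proof.* Fix a coordinate $l$ and absorb the other coordinates of $\zeta$ into $\Phi$. Put $v=-\zeta_l$ and $\varphi(v)=\max_{\theta\in\Omega}(v\theta_l-\Phi(\theta))$. This function is convex, and its slopes lie in an interval of length $D$. So the measure $\varphi''$ has mass at most $D$. Also $\theta_l^\dagger\in\partial\varphi(v)$.

Suppose some $\theta$ has $\Psi(\theta)-\Psi(\theta^\dagger)<\kappa s^2$, where $s=\theta_l-\theta_l^\dagger$. Then $s\ne0$. Put $u=2\kappa s$ and use $\theta$ as a candidate in $\varphi(v+u)$. This gives
$$|u|\,\varphi''([v-|u|,v+|u|])\ge\varphi(v+u)-\varphi(v)-u\theta_l^\dagger>us-\kappa s^2=\frac{u^2}{4\kappa}.$$
Hence the Hardy–Littlewood maximal function of $\varphi''$ exceeds $1/(8\kappa)$ at $v$. By the weak-type maximal inequality, with constant 3, such $v$ form a set of measure at most $24\kappa D$. Divide by $a$ and sum over $l$. ∎

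### D.3 Part (b)

Take $n$ large enough that $\bar B(\hat\theta,\rho)\subset U$. Fix a set $\mathcal I$ of $m_0\lceil2c_0^{-1}\log n\rceil$ retained indices, and let $w'$ delete these samples as well as those deleted by $w$. Let $\theta'$ be a global minimizer of $\Phi_{w'}$, chosen as a function of the samples outside $\mathcal I$.

Let $\mathcal E$ be the event on which both of the following hold.

- The conclusions of Lemma 2 hold with $\mathcal W=\{w,w'\}$ and $\delta=n^{-2}$. Here $\Lambda$ is of order $\log n$.
- We have $\sum_{j\in\mathcal J}\bar e_j\le\sigma(|\mathcal J|+2\log n)$ for $\mathcal J=\{1,\dots,n\}$, for $\mathcal J=\mathcal I$, and for $\mathcal J=\{j:w_j=0\}$.

Chernoff's bound gives $\Pr(\mathcal E^c)\le4n^{-2}$. We take $C_0$ large enough that $\rho\ge\Lambda/n$.

**Step 1: accuracy of the surrogate.** On $\mathcal E$, Lemma 2(a) gives $\bar\omega(\rho)\le C\rho$. Samples outside $S$ have no kink in $\bar B(\hat\theta,\rho)$. So Assumption 5 gives (10) with
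$$R=\frac1n\sum_{j\notin S}\nabla^2\langle\hat e_j,f_j\rangle(\hat\theta).$$
Thus $\chi$ is $C\rho^2$-Lipschitz on the ball, with $C$ independent of $C_0$.

**Step 2: localization.** On $\mathcal E$, Lemma 3 gives
$$\|\theta'-\hat\theta\|\le C(k+\log n)/n,\qquad\|\hat\theta(w)-\theta'\|\le C\log n/n .$$
For large $C_0$, the point $\theta'$ lies in $\Theta'=\Theta\cap\bar B(\hat\theta,\rho)$. Applying Lemma 3 on $\Theta'$ to $\Phi_w+\chi$ and $\Phi_{w'}$ gives
$$\|\check\theta(w)-\theta'\|\le C(\log n/n+\rho^2).$$
Since $\rho^2\le1/n$, both $\hat\theta(w)$ and $\check\theta(w)$ lie in
$$\Omega=\Theta\cap\bar B(\theta',r_0),\qquad r_0=C_1\log n/n,$$
where $C_1$ is independent of $C_0$. Enlarge $C_0$ so that $\Omega\subseteq\Theta'$ on $\mathcal E$. In particular, $\varepsilon\le2r_0$ on $\mathcal E$.

**Step 3: the samples in $\mathcal I$ act as a tilt.** Put $\zeta=\frac1n\sum_{j\in\mathcal I}g_j(\theta')$ and $\Psi=\Phi_{w'}+\langle\zeta,\cdot\rangle$. Let $\mathcal M$ be the event that $m(x_j;\theta')>2r_0$ for all $j\in\mathcal I$. These samples are independent of $\theta'$, so $\Pr(\mathcal M^c)\le Cr_0\log n$.

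On $\mathcal E\cap\mathcal M$, inequality (5) shows that $\Phi_w-\Psi$ is Lipschitz on $\Omega$ with constant
$$Cr_0\log n/n\le C\rho^2 .$$
So each of $\hat\theta(w)$ and $\check\theta(w)$ minimizes, over $\Omega$, the sum of $\Psi$ and a $C\rho^2$-Lipschitz function. Suppose $\Psi$ has the growth property of Lemma 4 at a minimizer $\theta^\dagger$. Then both points $\theta$ satisfy
$$\frac\kappa d\|\theta-\theta^\dagger\|^2\le\Psi(\theta)-\Psi(\theta^\dagger)\le C\rho^2\|\theta-\theta^\dagger\|,$$
and hence $\varepsilon\le C\rho^2/\kappa$.

**Step 4: probability of growth.** Condition on the samples outside $\mathcal I$. This fixes $\theta'$, $\Omega$ and $\Phi_{w'}$. Split $\mathcal I$ into blocks of size $m_0$.

By Assumption 6, each block sum can be generated by independently choosing, with probability $c_0$, a draw from a mixture of uniform laws on cubes. No block makes this choice with probability at most $n^{-2}$. Adding independent vectors only translates the cubes. So, apart from mass at most $n^{-2}$, the law of $\zeta$ is a mixture of uniform laws on cubes of side $c_0/n$.

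By Lemma 4 with $D=2r_0$, growth fails with probability at most $n^{-2}+C\kappa\log n$. Taking $\kappa=C\rho^2/s$ in Step 3 gives
$$\Pr(\{\varepsilon>s\}\cap\mathcal E\cap\mathcal M)\le n^{-2}+C\rho^2\log n/s .$$

**Step 5: expectation.** We have $\varepsilon\le\operatorname{diam}U$ always, and $\varepsilon\le2r_0$ on $\mathcal E$. Therefore
$$\mathbb E\varepsilon\le Cn^{-2}+2r_0\Pr(\mathcal M^c)+\rho^2+\int_{\rho^2}^{2r_0}\Big(n^{-2}+\frac{C\rho^2\log n}s\Big)ds\le C\rho^2\log^2n .$$

Finally, let $\theta_0$ be the point nearest to $\hat\theta$ in an $n^{-2}$-net of $U$. Then $S\subseteq\{j:m(x_j;\theta_0)\le2\rho\}$. For each fixed net point, the size of this set is binomial with mean at most $2Kn\rho$. Since $n\rho\ge\log n$, Chernoff's bound and a union bound over the net give the claim on $|S|$. ∎

### D.4 Proof of Corollary 2

The second bound is immediate from Theorem 3(b). For the first, $\ell_i$ is $C_f\bar e_i$-Lipschitz. With $\varepsilon_i=\|\check\theta(w^i)-\hat\theta(w^i)\|$, we have
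$$\mathbb E[\bar e_i\varepsilon_i]\le3\sigma\log n\cdot\mathbb E\varepsilon_i+\operatorname{diam}U\cdot\mathbb E[\bar e_i\mathbb 1\{\bar e_i>3\sigma\log n\}].$$
The last term is $O(n^{-2})$ by Assumption 2. Average over $i$. ∎

## Appendix E. Examples Satisfying the Assumptions

**Piecewise smoothness.** Consider a network with bounded inputs. Suppose its activation is continuous and agrees with a smooth function on each side of zero, as ReLU and SELU do. On the bounded set $U$, the pre-activations $z_u(x;\theta)$ are $L_0$-Lipschitz in $\theta$ for some $L_0$.

Take $m=\min_u|z_u|/L_0$. No pre-activation changes sign on $U\cap B(\theta,m)$, so $f$ agrees there with one of finitely many smooth functions. Assumption 5 therefore holds if $\Pr(|z_u|\le s)\le Cs$ uniformly in $u$ and $\theta$. For one hidden layer, this is true when $x$ has a bounded density and the input weight vectors stay away from zero.

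**Curvature.** Let $\bar F(\theta)=\mathbb E[J^\top\nabla^2A(f)J]$. It is Lipschitz by Assumption 4. Taking expectations in (4) at a fixed base point gives
$$\|\bar g(\theta+h)-\bar g(\theta)-\bar F(\theta)h\|\le C(\beta(\theta)+\|h\|)\|h\| .$$
So Assumption 3 holds on a small ball around any point where $\bar F\succ0$ and the bias is below a constant depending on $\lambda_{\min}(\bar F)$.

For example, let $f=\sum_ua_u(\theta_u^\top(x,1))_+$ with fixed $a_u\ne0$ and $A''>0$. Suppose the hyperplanes of the units are distinct, and each meets an open set where $x$ has positive density. If $Jv=0$ almost surely, comparing the two sides of the $u$-th hyperplane gives $v_u=0$. Hence $\bar F\succ0$.

**Spread gradients, continuous labels.** Suppose $\mathbb E[J^\top J]\succeq cI$ on $\Theta$. Suppose also that, given $x$, the statistic $t$ has density at least $c$ on some ball of radius $c$.

For large $m_0$, we have $\sum_{j\le m_0}J_j^\top J_j\succeq I$ with probability at least $\frac12$. Given such covariates, $\sum_{j\le m_0}g_j$ is an affine image of $(t_1,\dots,t_{m_0})$, with $d$ singular values in $[1,C_f\sqrt{m_0}]$. Its density is therefore bounded below on a cube of fixed size, which gives Assumption 6.

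**Spread gradients, binary labels.** Take a network as above with logistic loss. Suppose that on an open set $\mathcal X$, the density of $x$ and both label probabilities are bounded below. Suppose that for each $\theta\in\Theta$, the vectors $J(x;\theta)^\top$ span $\mathbb R^d$ as $x$ ranges over the points of $\mathcal X$ with $m>0$ and $\nabla_xf\ne0$.

At such a point,
$$\nabla_x(v^\top g)=(A'(f)-t)\nabla_x(Jv)+(Jv)A''(f)\nabla_xf .$$
If this vanishes for both $t=0$ and $t=1$, then $Jv=0$. Hence the partial derivatives of $g$ in $x$, over these points and both labels, span $\mathbb R^d$. Choose $d$ samples and one input coordinate for each, so that $g_1+\dots+g_d$ is a local diffeomorphism in those coordinates. The inverse function theorem and compactness of $\Theta$ give Assumption 6 with $m_0=d$.

**The model of Theorem 2.** Take $U=(-1,1)$ and $m=|\theta-x|$. The population gradient is $\theta(1+\theta)/2$ for $\theta\le0$ and $\theta/2+\theta^2/4$ for $\theta\ge0$. So Assumption 3 holds with $\mu=\frac14$. Assumptions 1, 2 and 5 are immediate, and Assumption 6 follows from the continuous-label case. Finally, $F$ is at least the fraction of covariates below $-\frac14$, so $F\ge\frac13$ with probability tending to one.
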